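# The Exact Learning Curve of Unsupervised Speech Recognition on Random Zipfian Markov Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a long-tailed vocabulary can be learned from unpaired speech and text? We answer this for first-order Markov languages with Zipf exponent $\alpha>1$, bounded i.i.d. transition weights, known boundaries and one speech unit per token. The speech and text weights may differ, provided they are positively correlated. Given $N$ speech tokens and a proportional amount of text, the optimal token error rate on an unbounded vocabulary has order $(N/\log^\alpha N)^{-(1-1/\alpha)}$. When the frequencies are asymptotically Zipfian, we find the exact leading constant, also in the presence of a small paired corpus. A subquadratic-time algorithm attains this constant without knowing any parameter of the language. In this model, an unpaired corpus is worth $\Theta(N/\log^\alpha N)$ transcribed tokens, and unlimited text improves only the constant. The algorithm's lexicon error keeps the same upper rate under small clustering and segmentation noise. In contrast, $\ell_1$ matching of bigram distributions can be inconsistent under arbitrarily small domain mismatch.

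## 1 Introduction

Unsupervised speech recognition (UASR) learns a recognizer from speech and text that are not transcripts of each other (Baevski et al., 2021). Systems that work with syllables or words need no pronunciation dictionary, but their vocabularies have long tails.

The tail is a main reason why Wang et al. (2026) build SylCipher on syllables rather than words. Even then, they keep only the 2048 most frequent English syllables. They also report that out-of-domain text hurts substantially, and that unpaired training helps when little paired data is available. Their theorem assumes a finite inventory and exactly matched, exactly known distributions. It therefore cannot say how far down the tail a corpus reaches, whether the damage from mismatch is avoidable, or what unpaired data is worth.

We answer these questions for the random Markov languages of Section 3. They have Zipf exponent $\alpha>1$, bounded i.i.d. weights that are positively correlated across the two modalities, and a one-to-one lexicon. Our contributions are as follows.

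1. We determine **which tokens can be deciphered**. Up to a negligible set and an arbitrarily small margin, they are the tokens whose context counts share more than $\alpha^{-1}\log N$ nats across the two corpora.
2. We give **AnchorCipher**, a subquadratic-time algorithm that reaches this limit when the corpora have proportional sizes. It uses no seed lexicon and no language parameters. The matching lower bound covers learners that know all token frequencies and the law of the weights.
3. For asymptotically Zipfian frequencies, we obtain the **unsupervised and semi-supervised learning curves with exact constants**, and the exchange rate between unpaired and paired data.
4. We show that the upper rate **survives small clustering and segmentation noise**. We also show that $\ell_1$ bigram matching has an **error floor** under forms of mismatch that leave the optimal rate unchanged.

**Paper organization.** Section 2 discusses earlier work, Section 3 defines the problem, and Section 4 describes the algorithm. Section 5 states the results, and Section 6 concludes. The proofs are in the appendices.

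## 2 Related work

**Theory of unsupervised speech recognition.** Wang et al. (2023, 2026) and Yang et al. (2026) obtain guarantees when the positional unigram matrix has full column rank. Mariooryad et al. (2022) give identifiability conditions based on bigrams. These results concern finite vocabularies. Goldwasser et al. (2023) analyze unsupervised translation in random language models, including domain gaps, and show that its data needs can be comparable to those of supervised translation. Their bounds hold up to constants, use an oracle for the target prior, and do not address running time. In the worst case, optimal bigram decipherment is NP-hard (Nuhn and Ney, 2013). We know of no earlier exact learning curve for UASR with an unbounded vocabulary.

**Database and graph alignment.** The comparison of mutual information with the logarithm of the number of candidates comes from database alignment, where the rows are i.i.d. and the columns are already aligned (Cullina et al., 2018; Dai et al., 2019; Shirani et al., 2019). Our rows have different laws and are read from overlapping parts of Markov utterances, and our columns are initially unaligned. Matching of inhomogeneous graphs is studied by Yu et al. (2021), Rácz and Sridhar (2023) and Vassaux (2026). Du (2025) finds the optimal recoverable fraction for correlated Erdős–Rényi graphs, using an inefficient estimator.

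**Borrowed tools.** Comparing context vectors over a seed lexicon follows Rapp (1999), and exhaustive search for seeds appears in Mossel and Xu (2020). Our score is the maximum mutual information rule of Goppa (1975), analyzed by the method of types (Csiszár and Körner, 2011). The lower bound uses the stack representation of a Markov chain (Billingsley, 1961). As in Ding and Du (2023) and Du (2025), it compares the data with a null model in which many correct guesses are very unlikely.

## 3 Long-tailed unsupervised speech recognition

**Languages.** Fix $\alpha>1$ and $\kappa\in(0,1/2)$. The tokens are $[V]=\{1,\dots,V\}$, where either $V=\infty$ or $V=V(N)$ is at least a fixed positive power of $N$. The text frequencies $p$ and speech frequencies $p'$ are probability vectors with
$$\kappa\, i^{-\alpha}\le p_i,\;p_i'\le \kappa^{-1}i^{-\alpha}.$$

For each ordered pair $(i,j)$, draw weights $(W_{ij},W'_{ij})$ independently from a fixed law $\mu$ on $[\kappa,1-\kappa]^2$ with covariance $\gamma>0$. The matched setting is $p=p'$ and $W=W'$.

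In the text language, token $i$ is followed by $j$ with probability $P_{ij}=p_jW_{ij}$. With the remaining probability, which is at least $\kappa$, the utterance ends. In a *corpus of size $S$*, the numbers of utterances that start with the tokens $j$ are independent $\mathrm{Poi}(S\sigma_j)$ variables, where
$$\sigma_j=p_j\Big(1-\sum_i p_iW_{ij}\Big).$$
The utterances evolve independently. Since $p=\sigma+pP$, token $i$ has expected count $Sp_i$, and bigram $(i,j)$ has expected count $Sp_ip_jW_{ij}$.

The speech language is defined in the same way from $p'$ and $W'$. Token $i$ is observed as the speech unit $\pi(i)$, where the *lexicon* $\pi$ is an unknown bijection. This is the clean-unit setting of the theorem of Wang et al. (2026).

**Data and error.** The learner receives three corpora, which are independent given the weights:

- speech of size $N$;
- text of size $\rho N$, for a fixed $\rho\in(0,\infty]$;
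- transcribed speech of size $M\ge0$.

When $\rho=\infty$, it receives all the weights $W_{ij}$ in place of text. It outputs a map $\hat y$ from units to tokens, whose token error rate on new speech is
$$\mathrm{Err}=\sum_i p_i'\,\mathbf 1[\hat y(\pi(i))\ne i].$$

**Notation.** Logarithms are natural, and
$$\ell=\log N,\qquad n=N^{1/\alpha},\qquad k=n/\ell .$$
When $V=\infty$, the expected number of distinct units in the speech corpus has order $n$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, over the weights, the corpora and the learner's randomness. Positive constants $c,C$ do not depend on $N$.

Let $(W,W')\sim\mu$. Given this pair, let $A\sim\mathrm{Poi}(\lambda W)$ and $B\sim\mathrm{Poi}(\lambda'W')$ be independent. Write $I(\lambda,\lambda')$ for the mutual information of $A$ and $B$, taking $A=W$ when $\lambda=\infty$. The *context information* of token $i$ is
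$$J_i=2\sum_j I\big(\rho Np_ip_j,\;Np_i'p_j'\big).$$
The factor 2 counts left and right neighbors.

## 4 AnchorCipher: UASR via empirical mutual information

AnchorCipher matches a few frequent tokens and then identifies the others by their contexts. Its only inputs are the corpora and $N$. Put
$$s=\lceil\sqrt\ell\,\rceil,\qquad g=\lceil\sqrt{\log\ell}\,\rceil,\qquad \eta=e^{-g}.$$

### 4.1 Training: finding anchors

**Frequency lists.** Compute the relative frequencies $\hat p_i$ of tokens and $\hat p'_u$ of units. Round their logarithms up to the grid $\eta(\mathbb Z+\xi)$, with $\xi$ uniform on $[0,1]$. List the tokens, and likewise the units, by decreasing rounded frequency, breaking ties in a fixed order.

The *head* $T$ consists of the first $\lceil\ell^2\rceil$ tokens, and the *pool* consists of the first $\lceil\ell^3\rceil$ units. The *seeds* are the tokens in positions $s+1,\dots,2s$. The *anchors* are the tokens in positions $s+1,\dots,\lceil g\ell\rceil$.

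**Matching the head.** Let $F_{ij}$ be the count of the text bigram $(i,j)$ divided by the number of text tokens. Put $\hat W_{ij}=F_{ij}/(\hat p_i\hat p_j)$, and define $F'$ and $\hat W'$ likewise for speech. Let $\bar w$ be the average of $\hat W_{ij}$ over pairs of seeds.

By exhaustive search, find an injection $\varphi$ from the seeds to the pool that maximizes
$$\sum_{\text{seeds }i\ne j}(\hat W_{ij}-\bar w)\,\hat W'_{\varphi(i)\varphi(j)}.$$
For each other $i\in T$, let $\varphi(i)$ maximize $\sum_{\text{seeds }j}(\hat W_{ij}-\bar w)\hat W'_{u\varphi(j)}$ over pool units $u$ not assigned to a seed.

### 4.2 Inference

A *cell* is an anchor together with a side, left or right. Two cells are in the same *bin* if they have the same side, the same rounded text frequency of their anchor $j$, and the same rounded speech frequency of $\varphi(j)$.

For $r=0,\dots,\lceil\ell\rceil$, form subcorpora by keeping each utterance with probability $e^{-r}$. For $i\notin T$, define a context vector $a_i^r$ indexed by cells. Its entry at $(j,\text{right})$ counts the retained utterances in which $i$ occurs exactly once and is followed by $j$. The count is truncated at $g$. Left entries are analogous. Define $b_u^r$ for a speech unit $u$ in the same way, with $\varphi(j)$ in place of $j$.

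Let $\hat I_\beta(a,b)$ be the mutual information of the empirical distribution of the pairs $(a_e,b_e)$ over the cells $e$ of bin $\beta$. Set
$$\mathrm{score}(i,u)=\max_r\sum_\beta|\beta|\,\hat I_\beta(a_i^r,b_u^r).$$

A unit seen in the paired corpus receives its observed label. Any other unit in $\varphi(T)$ receives its label from $\varphi$. Call a token outside $T$, or a unit outside $\varphi(T)$, a *candidate* if it occurs in at least $\ell$ utterances of its corpus. Each remaining candidate unit receives the candidate token of highest score. All other units are labelled arbitrarily.

## 5 Results

All statements refer to the model of Section 3.

### 5.1 Results: UASR

Define
$$\mathcal E(t)=\sum_{i:\;J_i\le t\log n}p_i'\,e^{-Mp_i'}.$$

**Theorem 1.** *Fix $\delta\in(0,1)$, and let $M=O(N/\log^\alpha N)$, allowing $M=0$.*

*(a) Let $\rho<\infty$. For every lexicon, w.h.p. AnchorCipher runs in time $N^{\max(1,2/\alpha)+o(1)}$ and satisfies*
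$$\mathrm{Err}\le\mathcal E(1+\delta)+\delta k^{1-\alpha}.$$
*For some constant $\varepsilon>0$, w.h.p. it makes no error on the tokens $i\le\varepsilon k$.*

*(b) Let $\rho\le\infty$. For every learner, even one that knows $p$, $p'$ and $\mu$, there is a lexicon, depending on $N$, for which w.h.p.*
$$\mathrm{Err}\ge\mathcal E(1-\delta)-\delta k^{1-\alpha}.$$

For $V=\infty$, Lemma A.2 gives $\mathcal E(t)=\Theta(k^{1-\alpha})$ for each fixed $t>0$. The optimal error therefore has order $(N/\log^\alpha N)^{-(1-1/\alpha)}$. For asymptotically Zipfian frequencies, the two bounds also agree in the leading constant.

**Corollary 2 (exact learning curve).** *Let $V=\infty$ and $\rho<\infty$. Let $p,p'$ be fixed, with $p_i\sim p_i'\sim z\,i^{-\alpha}$. Put*
$$K_\rho=\int_0^\infty I(\rho t^{-\alpha},t^{-\alpha})\,dt,\qquad k^*=\frac{2\alpha K_\rho\,(z^2N)^{1/\alpha}}{\log N}.$$
*If $zM/(k^*)^\alpha\to\tau\in[0,\infty)$, then the optimal error, in the sense of Theorem 1, is*
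$$(1+o(1))\;z\,(k^*)^{1-\alpha}\int_1^\infty t^{-\alpha}e^{-\tau t^{-\alpha}}dt,$$
*and AnchorCipher attains it. For $M=0$ it is $(1+o(1))\,z(k^*)^{1-\alpha}/(\alpha-1)$. The lower bound also holds for $\rho=\infty$, and $K_\rho\uparrow K_\infty<\infty$.*

**Vocabulary size.** Unpaired data deciphers the vocabulary down to rank $k^*$, which is a $\Theta(1/\log N)$ fraction of the observed units. A token at this rank occurs $\Theta(\log^\alpha N)$ times. For a finite inventory and $M=0$, Theorem 1 shows that $N$ of order $(V\log V)^\alpha$ is necessary and sufficient for zero error.

**More text.** Since $K_\infty$ is finite, even complete knowledge of the text language improves only the constant.

### 5.2 Results: Semi-supervised ASR

In the setting of Corollary 2 with $\tau>0$, a lookup table built from the paired corpus alone has the same error formula, with the integral starting at $0$. This is the classical missing mass (Karlin, 1967), and the integral equals $\tau^{1/\alpha-1}\Gamma(1-1/\alpha)/\alpha$. Equating it with $1/(\alpha-1)$ shows that the unpaired corpora are worth
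$$M\sim \Gamma(2-1/\alpha)^{\alpha/(\alpha-1)}\,z\,(2\alpha K_\rho)^\alpha\,\frac{N}{\log^\alpha N}$$
transcribed tokens.

When both kinds of data are available, Corollary 2 shows that merging the two separately learned lexicons is asymptotically optimal.

### 5.3 Results: Noise and domain mismatch

We adapt the two noise models of Wang et al. (2026). Independently, each speech token is:

- deleted, with probability $\nu_d$;
- repeated a bounded number of times, with probability $\nu_r$;
- replaced by an independent draw from $p'$, with probability $\nu_c$;
- otherwise left intact.

The law of the number of repeats does not depend on the token. Put $\nu=\nu_d+\nu_r+\nu_c$. Here $\mathrm{Err}$ measures errors in the learned lexicon, and not the corruption itself.

**Theorem 3.** *Let $M=0$ and $\rho<\infty$. There are constants $\nu_0,\varepsilon>0$ such that, if $\nu\le\nu_0$, then w.h.p. AnchorCipher correctly labels the units of all tokens $i\le\varepsilon k$. Hence $\mathrm{Err}=O(k^{1-\alpha})$. If $V=\infty$ and $\nu_c=0$, this order is optimal.*

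In Theorem 1, mismatch affects only the constant. It has a much larger effect on the loss
$$D(\varphi)=\sum_{i,j}\big|F_{ij}-F'_{\varphi(i)\varphi(j)}\big|$$
over bijections $\varphi$. This is the bigram term of skipgram matching (Wang et al., 2024), restricted to hard assignments.

**Proposition 4.** *Let $V=\infty$, $\rho<\infty$ and $\nu=0$. Let $p=p'$ be fixed, with $p_i\sim zi^{-\alpha}$. Suppose that the support of $\mu$ contains $(x,y)$ and $(y,x)$ for some $x\ne y$. For almost every realization of the weights, there is $\zeta>0$ such that, w.h.p. over the corpora, every minimizer of $D$ has error at least $\zeta$.*

For example, the hypothesis holds if $W'$ is an independent copy of $W$ with an arbitrarily small positive probability, and equals $W$ otherwise.

## 6 Conclusion

For random Markov languages with Zipf exponent above one, the absence of transcripts costs a factor of order $\log^\alpha N$ in data. An efficient algorithm achieves the optimal error without knowing the language. The information that identifies a rare token is spread over about $\log N$ frequent neighbors. The $\ell_1$ bigram loss puts nearly all its weight on a bounded number of them, which is why mismatch can defeat it.

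## Limitations

The languages are first-order Markov with bounded i.i.d. weights, so they have no word classes or long-range syntax. We do not treat $\alpha\le1$, homophones, or several units per token. The exact constant requires clean units. Under noise we prove only an upper rate, with a matching lower rate when there are no substitutions. Proposition 4 concerns one loss and makes no claim about the full SylCipher system. The results are asymptotic, our error terms decay slowly, and we report no experiments.

## A Theoretical guarantee of AnchorCipher

We use four lemmas, proved in Appendix B. For fixed $0<\varepsilon<R$, the *window* is the set of tokens in $(\varepsilon k,Rk]$. Constants in statements about the window may depend on $\varepsilon$, $R$ and $\delta$.

**Lemma A.1 (counts).** *Condition on the weights. Consider a text corpus of size $S$ and a set $G$ of tokens.*

1. *For any fixed string, the expected number of its occurrences with a token of $G$ elsewhere in the utterance is at most $2p(G)/\kappa$ times its expected count.*
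2. *Each token count, each bigram count and the total token count has variance at most $C$ times its mean.*
3. *The number of utterances that meet $G$ is Poisson. Its mean lies in $[\kappa Sp(G),Sp(G)]$ and equals $Sp(G)(1-O(p(G)))$.*

*The same holds for speech, with $p'$.*

**Lemma A.2 (information).** *Let $\iota=\log[\Pr(B\mid A)/\Pr(B)]$ be the information density, and put $\psi(x)=\min(x,x^{1/(2\alpha)})$.*

1. *$I$ is positive, nondecreasing in each argument, and continuous on $(0,\infty)^2$ and on $\{\infty\}\times(0,\infty)$. Also, $I(\lambda,\lambda')\uparrow I(\infty,\lambda')$ as $\lambda\to\infty$.*
2. *$I(\lambda,\lambda')$ and $\mathbb E\iota^2$ are at most $C\psi(\lambda')$.*
3. *$J_i\le Cn/i$ for all $i$, and $J_i\ge c\min(V,n/i)$ for $i\le n$.*
4. *Uniformly in the window, $J_i$ changes by $o(\ell)$ under any combination of the following: multiplying the intensities by uniform factors $1+o(1)$; keeping only a set of indices $j$ that contains $[\ell/L,L\ell]$ for some $L\to\infty$; and, if $\rho<\infty$, truncating both counts at a level tending to infinity.*

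To state the next lemma, fix $\xi$ and take $\pi$ and $\varphi$ to be the identity. Form the lists and bins from the true frequencies, and denote the rounded frequencies by $\bar p_j,\bar p_j'$.

**Lemma A.3 (ideal vectors).** *Fix $i,u\notin T$ and $r$. The vectors $a_i^r,b_u^r$ can be coupled with vectors $\bar a,\bar b$ whose entries are all independent given the weights. Their entries at $(j,\mathrm{right})$ have laws*
$$\min\{g,\mathrm{Poi}(e^{-r}\rho Np_i\bar p_jW_{ij})\},\qquad \min\{g,\mathrm{Poi}(e^{-r}Np_u'\bar p_j'W'_{uj})\},$$
*and left entries use $W_{ji},W'_{ju}$. With probability $1-N^{-\omega(1)}$, the coupling changes at most $4\ell/\sqrt g$ entries.*

**Lemma A.4 (one block).** *Let $U$ be a set of $m=\lceil k/\ell^{\alpha+1}\rceil$ tokens in the window, all with $J_i\le(1-\delta)\log n$. Put*
$$\Delta_U=N\sum_{i\in U}\Big(\max_{j\in U}p_j'-p_i'\Big).$$
*Let $M=O(k^\alpha)$, and let $\pi$ be fixed outside $U$ and permute $U$ uniformly. For any learner, the expected number of tokens of $U$ that are absent from the paired corpus and correctly labelled is $O(m/\sqrt\ell+\Delta_U/\ell)$.*

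### Proof of Theorem 1

By Lemma A.2, we can choose $\varepsilon$ small and $R$ large so that:

- $J_i>2\log n$ for $i\le\varepsilon k$;
- $J_i\le\log n$ for $i>Rk$;
- $\sum_{i>Rk}p_i'\le\delta k^{1-\alpha}/2$.

In the window, $Mp_i'=O(1)$. Apply Lemma A.1(3) to singletons and pairs. The events that window tokens are absent from the paired corpus have probabilities $e^{-Mp_i'}+o(1)$ and pairwise covariances $o(1)$. By Chebyshev's inequality, for any deterministic subset $G$ of the window, w.h.p.
$$\sum_{i\in G}p_i'\,\mathbf 1[i\text{ is absent}]=\sum_{i\in G}p_i'e^{-Mp_i'}+o(k^{1-\alpha}).\tag{1}$$

**Part (a).** Relabel the units so that $\pi$ is the identity.

*Step 1: the lists.* The variances of all token and bigram counts sum to $O(N)$. Hence w.h.p. all these counts, and the corpus lengths, are within $N^{2/3}$ of their conditional means. For $i,j\le\ell^4$, the log-frequencies then have error $o(N^{-1/4})$, and $\hat W_{ij},\hat W'_{ij}$ have error $o(1)$.

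With high probability, none of these true log-frequencies is within $N^{-1/4}$ of the random grid. Tokens and units with index above $\ell^4$ are too rare to enter the first $\lceil\ell^3\rceil$ positions. Those positions and their rounded frequencies therefore agree with the ones computed from $p,p'$.

We may thus fix $\xi$ and analyze the algorithm with these deterministic lists. The entry in position $t$ has index $\Theta(t)$, so the pool contains $T$.

*Step 2: the head.* By the law of large numbers, $\bar w=\mathbb EW+o(1)$ w.h.p. Suppose an injection $\varphi$ misplaces $d\ge1$ seeds. Let $E$ be the set of ordered pairs of distinct seeds that it moves, so $|E|\ge d(s-1)$. Up to a uniform $o(|E|)$, the identity outscores $\varphi$ by
$$\sum_{e\in E}(W_e-\mathbb EW)(W'_e-W'_{\varphi(e)}).$$

This sum has mean $\gamma|E|$. It depends on at most $2|E|$ independent weight pairs, each of which affects at most two terms. By McDiarmid's inequality, it is below $\gamma|E|/2$ with probability at most $e^{-c|E|}$. At most $(Cs\ell^3)^d$ injections misplace $d$ seeds, so a union bound shows that w.h.p. all seeds are correct.

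For another $i\in T$ and a competing unit $u$, the corresponding gap is $\sum_j(W_{ij}-\mathbb EW)(W'_{ij}-W'_{uj})$. It has $s$ independent bounded terms of mean $\gamma$. By Hoeffding's inequality, w.h.p. all $O(\ell^5)$ such gaps exceed $\gamma s/2$. We may therefore analyze inference with $\varphi$ equal to the identity.

*Step 3: the candidates.* By Lemma A.1(3), a token or unit of index at most $Rk$ occurs in a Poisson number of utterances with mean at least $c\ell^\alpha$. Since $\alpha>1$, w.h.p. all of those outside $T$ are candidates.

For indices above $n$, the means are bounded and sum to $O(N)$. The probability that any of these indices is a candidate is therefore at most $NC^{\ell}/\lceil\ell\rceil!=o(1)$.

The seed search takes time $\exp(O(\sqrt\ell\log\ell))=N^{o(1)}$. Counting and scoring take time $(N+n^2)\ell^{O(1)}$. This proves the time bound.

*Step 4: deviation bounds.* Consider two laws of $(\beta,a,b)$ with the same law of $\beta$ and with $a,b\in\{0,\dots,g\}$. If their total variation distance is at most $x\le1/2$, then coupling and Fano's inequality show that
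$$\text{their values of }I(a;b\mid\beta)\text{ differ by }O(x\log(g/x)).\tag{2}$$

There are $\Theta(g\ell)$ cells. Replacing the context vectors by those of Lemma A.3 thus changes a level-$r$ score by $O(\ell\log g/\sqrt g)=o(\ell)$, except with probability $N^{-\omega(1)}$. This exceptional probability is negligible even after summing over all $i,u\le n$ and all $r$.

Let $Q_\beta$ be the empirical joint law of the ideal vectors on bin $\beta$. Let $I(Q_\beta)$ be its mutual information, and put $\Sigma=\sum_\beta|\beta|I(Q_\beta)$. There are $O((\log\ell)^2/\eta^2)=\ell^{o(1)}$ bins, so there are $\exp(\ell^{o(1)})$ possible families $(Q_\beta)$.

If $i\ne u$, the two ideal vectors use disjoint weight pairs. Thus $\bar a$ is independent of $\bar b$, and its entries are independent and identically distributed within each bin. Given $\bar b$, the conditional type bound says that a specified family has probability at most $\exp(-\sum_\beta|\beta|I(Q_\beta))$. Hence
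$$\Pr(\Sigma\ge t)\le\exp(\ell^{o(1)}-t)\qquad(i\ne u).\tag{3}$$

If $i=u$, the pairs $x_e=(\bar a_e,\bar b_e)$ are independent. Let $P_\beta$ be their average law on bin $\beta$, and put $\Lambda=\sum_\beta|\beta|\,\mathrm{KL}(Q_\beta\|P_\beta)$. For a specified family, $\prod_\beta\prod_{e\in\beta}Q_\beta(x_e)/P_\beta(x_e)$ has mean at most one, by the AM–GM inequality. Markov's inequality and a union bound give
$$\Pr(\Lambda\ge t)\le\exp(\ell^{o(1)}-t)\qquad(i=u).\tag{4}$$

*Step 5: tokens $i\le\varepsilon k$ outside $T$.* Put $x=\ell/\varepsilon\le n/i$. Choose $r$ so that $e^{-r}(n/i)^\alpha\in[x^\alpha,ex^\alpha]$. For large $N$, every $j\in[x,2x]$ is an anchor. The intensities $\lambda,\lambda'$ of its cells lie in a compact subset of $(0,\infty)$ that does not depend on $\varepsilon$.

In a bin containing such a cell, $P_\beta$ has covariance $\gamma\lambda\lambda'-o(1)$ and bounded fourth moments. By Cauchy–Schwarz, its total variation distance from the product of its marginals is at least some $c_0>0$. The triangle and Pinsker inequalities give
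$$c_0\le3\sqrt{\mathrm{KL}(Q_\beta\|P_\beta)}+\sqrt{I(Q_\beta)}.$$
Consequently $\Sigma+\Lambda\ge c_1\ell/\varepsilon$, with $c_1$ independent of $\varepsilon$.

Decrease $\varepsilon$ so that this is at least $7\log n$. By (4), $\Sigma\ge4\log n$ except with probability $n^{-3+o(1)}$. By (3), w.h.p. no false candidate pair scores above $3\log n+o(\ell)$. So w.h.p. all these tokens are labelled correctly.

*Step 6: the window.* Let $i$ be a window token with $J_i>(1+\delta)\log n$, and take $r=0$. By (4), $\Lambda\le\sqrt\ell$ with probability $1-o(1)$. Pinsker's inequality, (2) and Lemma A.2(4) then give
$$\Sigma=\sum_\beta|\beta|I(P_\beta)+o(\ell)=J_i+o(\ell).$$

By (3), the probability that some false token of index at most $n$ scores above $(1+\delta/2)\log n$ against unit $i$ is at most $n^{-\delta/2+o(1)}$. Each such $i$ is therefore mislabelled with probability $o(1)$, uniformly. By Markov's inequality, these errors have total mass $o(k^{1-\alpha})$ w.h.p.

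Any other window token can be mislabelled only if it is absent from the paired corpus. Equation (1) and the choice of $R$ complete the proof of (a).

**Part (b).** Let $G$ be the set of window tokens with $J_i\le(1-\delta)\log n$. Sort $G$ by $p'$ and cut it into consecutive blocks of size $m$, leaving fewer than $m=o(k)$ tokens over. Let $\pi$ permute the blocks internally, uniformly and independently, and fix all other tokens. Telescoping gives
$$\sum_U\Delta_U\le Nm\max_{i\in G}p_i'=O(m\ell^\alpha)=o(k).$$

Apply Lemma A.4 to each block, conditioning on $\pi$ outside it. In expectation, only $o(k)$ tokens of $G$ are both absent from the paired corpus and correctly labelled. Each has mass $O(k^{-\alpha})$. Markov's inequality, (1) and the choice of $R$ give the claimed bound w.h.p. for this random lexicon. By averaging, it holds for some deterministic lexicon. ∎

### Proof of Corollary 2

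Lemma A.2(1, 2) and monotone convergence give $0<K_\rho\uparrow K_\infty<\infty$. For $i$ in a window, put $x=(z^2N)^{1/\alpha}/i=\Theta(\ell)$. When $j$ has order $\ell$, the two intensities in $J_i$ are asymptotic to $\rho(x/j)^\alpha$ and $(x/j)^\alpha$. Lemma A.2(4) and a Riemann sum give
$$J_i=(2+o(1))K_\rho x=(1+o(1))\frac{k^*}{i}\log n.$$
A second Riemann sum gives, for fixed $t>0$,
$$\mathcal E(t)\sim z(k^*)^{1-\alpha}\int_{1/t}^\infty v^{-\alpha}e^{-\tau v^{-\alpha}}dv.$$
Let $\delta\to0$ in Theorem 1. ∎

## B Proofs of the lemmas

### Proof of Lemma A.1

The corpus is a Poisson process on finite strings. The intensity of a prefix $y_1,\dots,y_t$ is $S$ times
$$\sigma_{y_1}\prod_{v<t}p_{y_{v+1}}W_{y_vy_{v+1}}=p_{y_t}\Big(\prod_{v<t}p_{y_v}W_{y_vy_{v+1}}\Big)\frac{\sigma_{y_1}}{p_{y_1}}.$$
Thus an occurrence of a string extends to the left by the chain that moves from $i$ to $j$ with probability $p_jW_{ji}$. It extends to the right by $P$.

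In either direction, each step stops with probability at least $\kappa$ and enters $G$ with probability at most $p(G)$. The expected number of further tokens from $G$ is therefore at most $2p(G)/\kappa$. This proves (1).

The variance of a count in a Poisson process is the intensity integral of its squared value per utterance. The preceding bound with $G=[V]$ therefore gives (2).

For (3), count the occurrences of tokens of $G$ that have no token of $G$ to their left, and note that $\sigma_j\ge\kappa p_j$. ∎

### Proof of Lemma A.2

(1) Positivity follows from $\operatorname{Cov}(A,B)>0$. Monotonicity follows from Poisson thinning and data processing.

Truncation at $g$ changes $I$ by at most $H(A\mid A\wedge g)+H(B\mid B\wedge g)$, where $H$ is entropy. This tends to zero uniformly on compact sets of intensities. The truncated information is continuous, so $I$ is continuous. For $\lambda=\infty$, truncate only $B$.

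Finally, $A/\lambda\to W$ in probability. The limit follows from lower semicontinuity of mutual information and data processing.

(2) Both $\Pr(B\mid A)$ and $\Pr(B)$ are mixtures of Poisson laws with means in $[\kappa\lambda',\lambda']$. Hence $|\iota|\le\lambda'+B\log(1/\kappa)$, which settles the case $\lambda'\le1$.

For all $t\ge0$, we have $\Pr(\iota<-t)\le e^{-t}$. If $\iota>t$, the observed value of $B$ has probability below $e^{-t}$. Splitting at $B=e^{t/2}$ gives $\Pr(\iota>t)\le(\lambda'+2)e^{-t/2}$. Thus $\mathbb E\iota^2\le C\log^2(2+\lambda')$, which settles the case $\lambda'\ge1$.

(3) Put $x=n/i$. Then $J_i\le C\sum_j\psi((x/j)^\alpha)\le Cx$. Each $j\le\min(V,x)$ contributes at least a positive constant.

(4) In the window, $x=\Theta(\ell)$. For fixed $L$, the indices outside $[\ell/L,L\ell]$ contribute at most $C\ell(L^{-1/2}+L^{1-\alpha})$, both before and after the changes. For the other indices, the finite intensities lie in a compact subset of $(0,\infty)$, so each term changes by $o(1)$ uniformly. Let $L\to\infty$. ∎

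### Proof of Lemma A.3

Condition on the weights. The two corpora are then independent, so it suffices to treat text.

For $e=(j,\text{right})$, split the utterances counted in $a_i^r$ at $e$ into two groups. Let $X_e$ count those in which $i$ is not preceded by an anchor, and let $X'_e$ count the others. Treat left cells symmetrically. All the $X_e$ count disjoint sets of strings, so they are independent Poisson variables. On each side, all the $X_e$ and $X_e'$ together are independent.

Let $\lambda_e$ be the Poisson mean in the statement. The anchors and $i$ have total mass $O(\ell^{(1-\alpha)/2})=o(\eta)$. Since $p_j\le\bar p_j\le e^\eta p_j$, Lemma A.1(1) gives
$$(1-C\eta)\lambda_e\le\mathbb EX_e\le\mathbb E(X_e+X'_e)\le\lambda_e.$$

Take independent $X_e''\sim\mathrm{Poi}(\lambda_e-\mathbb EX_e)$, and set $\bar a_e=\min(g,X_e+X''_e)$. This vector has the stated law. An entry changes only if $X_e<g$ and $X'_e+X''_e>0$. That event has probability at most
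$$C\eta\,\mathbb EX_e\,\Pr(X_e<g)=C\eta\,\mathbb E[X_e\mathbf 1(X_e\le g)]\le C\eta g.$$

These events are independent on each side. The probability that more than $d=\ell/\sqrt g$ of them occur on one side is at most $(C\eta g^2\ell/d)^d=N^{-\omega(1)}$. ∎

### Proof of Lemma A.4

Relabel so that $\pi$ is the identity outside $U$. Condition on the learner's randomness, and on all weights except those with exactly one index in $U$. We construct an enlarged experiment $\mathbb P$ and a null experiment $\mathbb Q$ such that
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=O(m\sqrt\ell+\Delta_U).\tag{5}$$

*Step 1: stacks and tags.* Put $N^+=(1+\ell^{-1/2})N$. Give each speech token $i$ a stack of $\mathrm{Poi}(N^+p_i')$ independent draws from its successor law, including the outcome "stop". Given the weights, the outcome counts are independent Poisson variables, and successor $j$ has mean count $N^+p_i'p_j'W'_{ij}$. Given these counts, the order of each stack is uniform.

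Draw the utterance starts and run them in uniformly random order. Read each successor from the current token's stack, making a *fresh draw* if that stack is empty. This produces the correct speech corpus. Record all of it in unit labels. If $\rho<\infty$, generate the text in the same way.

Let $q=\lceil n^{\delta/2}\rceil$. Give each $i\in U$ an independent uniform *tag* in $[q]$, and give unit $\pi(i)$ the same tag. The learner never sees the tags.

The text row $a_i$ consists of the tag of $i$ and the stack counts of $(i,j)$ and $(j,i)$ for $j\notin U$. When $\rho=\infty$, use the weights in place of the counts. Define the speech row $b_u$ of a unit $u\in U$ similarly, and put $\tilde b_i=b_{\pi(i)}$. The pairs $(a_i,\tilde b_i)$ are independent over $i$.

Let $H\subseteq U$ be the set of tokens seen in the paired corpus. Write
$$\mathcal D=(H,\ \pi|_H,\ \text{all rows}).$$

*Step 2: the divergence of $\mathcal D$.* Let $P_i(\cdot\mid a_i)$ and $Q_i$ be the conditional and marginal laws of $\tilde b_i$. Let $\bar Q$ be the marginal law for a token of largest $p'$ in $U$. These laws have full support on the countable set of tagged, finitely supported count arrays. For $x\le y$ we have $\mathrm{KL}(\mathrm{Poi}(x)\|\mathrm{Poi}(y))\le y-x$. Convexity therefore gives
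$$\sum_{i\in U}\mathrm{KL}(Q_i\|\bar Q)\le4\Delta_U.$$

Under $\mathbb Q$, choose a subset $h\subseteq U$ uniformly and set $H=h$. Give $\pi|_h$, all text rows, and the speech rows of $\pi(h)$ their unconditional joint law under $\mathbb P$. Draw the remaining speech rows independently from $\bar Q$.

Put $m_0=m-|h|$. Dropping the restriction $H=h$ under $\mathbb P$ gives
$$\frac{d\mathbb P}{d\mathbb Q}(\mathcal D)\le\frac{2^m}{m_0!}\sum_{\varphi}\prod_{i\in U\setminus h}\frac{P_i(b_{\varphi(i)}\mid a_i)}{\bar Q(b_{\varphi(i)})},$$
where $\varphi$ ranges over bijections from $U\setminus h$ to $U\setminus\pi(h)$.

Set $Z_{iu}=P_i(\tilde b_u\mid a_i)/Q_u(\tilde b_u)$. The product of the ratios $Q_u(\tilde b_u)/\bar Q(\tilde b_u)$ factors out of the sum, leaving the permanent of a submatrix of $Z$. A permanent of a nonnegative matrix is at most the product of its row sums. Also, $m^{m_0}/m_0!\le e^m$. Thus, for every $h$,
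$$\log\frac{d\mathbb P}{d\mathbb Q}(\mathcal D)\le2m+\sum_{u\in U}\log^+\frac{Q_u(\tilde b_u)}{\bar Q(\tilde b_u)}+\sum_{i\in U}\log\Big(1+\frac1m\sum_{u\in U}Z_{iu}\Big).$$

The first sum has mean at most $4\Delta_U+m$. For $u\ne i$, independence gives $\mathbb E[Z_{iu}\mid a_i,\tilde b_i]=1$. By Jensen's inequality, the $i$th term of the second sum has mean at most $\mathbb E\log(2+Z_{ii}/m)$.

Now $Z_{ii}=qe^{S_i}$, where $S_i$ is a sum of independent information densities. Lemma A.2 gives $\mathbb ES_i\le J_i+o(\ell)$ and $\operatorname{Var}S_i=O(\ell)$. Since $\log m=(1-o(1))\log n$, we have $\mathbb ES_i+\log q\le\log m$ for large $N$. Therefore
$$\mathbb E\log(2+Z_{ii}/m)\le\log3+\mathbb E(S_i-\mathbb ES_i)_+=O(\sqrt\ell).$$
So the divergence of $\mathcal D$ satisfies the bound in (5).

*Step 3: the remaining data.* The *reference languages* replace every weight with an index in $U$ by $1/2$, and use the identity lexicon. Under $\mathbb Q$, draw the remaining counts, the fresh draws and the paired transcript from the reference languages, and shuffle as under $\mathbb P$. The one exception is the start and stop counts of members of $U$ in the unpaired corpora. Draw these from a geometric law with mean $\ell^\alpha$.

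By the chain rule and convexity, we may bound the additional divergence after also conditioning on $\pi$ and all weights. Put $v=p(U)+p'(U)=O(mk^{-\alpha})$. Since $\alpha>1$,
$$Nv^2=o(m),\qquad n\sqrt\ell\,v=o(m),\qquad Mv=O(m).$$

The contributions of the speech corpus are listed below. Those of a finite text corpus have the same bounds.

- Successor counts with neither index in $U$ contribute zero.
- Successor counts with both indices in $U$ have means within a constant factor of their reference means. They contribute $O(Nv^2)$.
- Start and stop counts outside $U$ have means within a factor $1+O(v)$ of their reference means. They contribute $O(Nv^2)$.
- Start and stop counts in $U$ have means $O(\ell^\alpha)$. Against the geometric law, they contribute $O(m\log\ell)$.
- A fresh draw from a state in $U$ has bounded likelihood ratio and contributes $O(1)$. A fresh draw from any other state contributes $O(v)$, by the $\chi^2$ bound on divergence.

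The number of fresh draws from $i$ is the positive part of its visit count minus its stack length. This difference has mean $-Np_i'/\sqrt\ell$ and, by Lemma A.1(2), variance $O(Np_i')$. The inequality $(x-y)_+\le x^2/(4y)$ for $y>0$ bounds the expected number of fresh draws by $C\sqrt\ell$. That number is also at most $Np_i'$, so its sum over $i$ is $O(n\sqrt\ell)$. Fresh draws thus contribute $O(m\sqrt\ell+n\sqrt\ell\,v)$.

For the paired transcript, treat every transition as a fresh draw. Its starts and transitions contribute $O(Mv)$. Conditioning on $H$, which is a function of the transcript, adds at most $m\log2$. This proves (5).

*Step 4: counting correct labels.* The learner's input is a function of the enlarged experiment that does not use the tags. Extend this function arbitrarily, still without the tags, to outcomes that occur only under $\mathbb Q$.

Let $X$ count the units $u\in U\setminus\pi(H)$ for which $\hat y(u)$ lies in $U$ and has the same tag as $u$. Under $\mathbb Q$, the tags of these units are uniform and independent of everything else. Hence $\mathbb E_{\mathbb Q}\,q^X\le2^m$. The Donsker–Varadhan inequality gives
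$$(\log q)\,\mathbb E_{\mathbb P}X\le\mathrm{KL}(\mathbb P\|\mathbb Q)+m\log2.$$
Under $\mathbb P$, every correctly labelled token of $U\setminus H$ contributes to $X$. Since $\log q\ge c\ell$, the lemma follows from (5). ∎

## C Analysis of AnchorCipher under clustering and segmentation noise

**Proof of Theorem 3.** Take $\pi$ to be the identity and $\nu\le1/4$.

*Expected counts.* An adjacent pair of distinct units $(u,v)$ comes from two original tokens $x,y$, with $t\ge0$ deleted tokens between them. Its expected count, divided by $Np_u'p_v'$, is
$$\sum_{t\ge0}\nu_d^t\sum_{x,y}\big(\theta_1\mathbf 1[x=u]+\nu_cp_x'\big)\big(\theta_2\mathbf 1[y=v]+\nu_cp_y'\big)\,\mathbb E_z\big[W'_{xz_1}W'_{z_1z_2}\cdots W'_{z_ty}\big].\tag{6}$$
Here the $z$'s are independent draws from $p'$, the product is $W'_{xy}$ when $t=0$, and $\theta_1=\theta_2=1-\nu_d-\nu_c$. If we require one of the two units not to be a repeated token, its $\theta$ becomes $1-\nu$.

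In each case, (6) equals $\theta W'_{uv}+h_{uv}$, where $\theta=\theta_1\theta_2\ge1/2$ and $0\le h_{uv}\le C\nu$. In every term of $h_{uv}$, each weight has at least one index drawn from $p'$.

Let $G=\{i\ge c\sqrt\ell\}$, with $c$ small enough that $G$ contains the anchors and all tokens outside $T$. Replacing the weights in $G\times G$ by $1/2$ changes $h_{uv}$ by $O(p'(G))=o(\eta)$. Call the result $h^0_{uv}$.

*The head and the candidates.* Expected unit counts are a common constant multiple of $Np'_u$. Their variances, and those of the bigram counts, still sum to $O(N)$, because repeats are bounded. The number of utterances containing $u$ is still Poisson with mean $\Theta(Np_u')$. Thus Steps 1 and 3 of the proof of Theorem 1(a) apply.

In Step 2, up to a common positive factor, $W'$ is replaced by $\theta W'+h$. The gaps there were at least $\gamma/2$ per term. They are now at least $\gamma/4-C\nu$ per term, which is positive if $\nu_0$ is small.

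*The context vectors.* Define $X_e,X_e'$ as in the proof of Lemma A.3. Every utterance counted in $X_e+X_e'$ contains the relevant adjacent pair, with $u$ not repeated. Conversely, such a pair contributes to $X_e$ unless the rest of the utterance produces a unit of $G$. By Lemma A.1(1) and the bounded expected number of further tokens, this has relative intensity $O(p'(G))$.

The coupling of Lemma A.3 therefore holds with right speech means
$$e^{-r}Np'_u\bar p'_j\big(\theta W'_{uj}+h^0_{uj}+\eta\big),$$
and with the analogous left means.

Condition on the weights outside $G\times G$. The $h^0$ terms become constants, and the weight pairs in the context vectors remain i.i.d. For a false pair, $\bar a$ is still i.i.d. within bins and independent of $\bar b$, so (3) holds. For a true pair, the cells are still independent, so (4) holds.

In Step 5, the average law $P_\beta$ now has covariance $\theta\gamma\lambda\lambda'-o(1)$ and bounded fourth moments. That step therefore applies with a smaller constant $\varepsilon$. All tokens $i\le\varepsilon k$ are correctly labelled w.h.p., and the others have mass $O(k^{1-\alpha})$.

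*Optimality.* If $\nu_c=0$, a learner can add the noise to clean speech without knowing $\pi$. Theorem 1(b) then gives the lower bound. ∎

## D Proof of Proposition 4

Take $\pi$ to be the identity. Put $\Delta=|x-y|$ and $t=\Delta/100$, and choose $L$ with $\sum_{j>L}p_j\le t$.

Consider disjoint pairs of tokens $i$ and $i'=i+1$ above $L$. Call a pair *crossed* if the following holds for both sides of every $j\le L$: the weight pair of $i$ with $j$ is within $t$ of $(x,y)$ in each coordinate, and that of $i'$ with $j$ is within $t$ of $(y,x)$. These events are independent and have the same positive probability. Almost surely, infinitely many occur. Fix a crossed pair with $|p_{i'}/p_i-1|\le t$.

Let $\zeta$ be the smallest frequency in $[L]\cup\{i,i'\}$. A bijection $\varphi$ with error below $\zeta$ fixes all these tokens. Exchange its values at $i$ and $i'$. Only terms of $D$ with an index in $\{i,i'\}$ change.

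First evaluate $D$ at the population values $p_ip_jW_{ij}$ and $p_ip_jW'_{ij}$. Before the exchange, the affected terms sum to at least
$$2p_i(1-t)(\Delta-2t)\ge1.9\,\Delta p_i.$$
After the exchange, those whose other index is at most $L$ sum to at most $12tp_i$. The rest sum to at most $4(p_i+p_{i'})t\le9tp_i$. So the exchange lowers the population loss by at least $\Delta p_i$, uniformly over all such $\varphi$.

By Lemma A.1(2) and summability of the means, $F$ and $F'$ converge in probability in $\ell_1$ to their population values. Hence, w.h.p., the exchange strictly lowers the empirical loss of every bijection with error below $\zeta$. No such bijection is a minimizer. ∎
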